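# Universality of the exponential penalty trajectory in rational linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x(r)$ minimize the exponential penalty function $c'x+r\sum\exp[(A_ix-b_i)/r]$ of a linear program with a nonempty bounded optimal set. Cominetti and San Martín proved that this trajectory is asymptotically straight at both ends. We characterize its coordinate projections when the data are rational. They are exactly the curves with components $r\ln\phi(e^{-1/r})$, where $\phi(z)$ is positive and analytic on $(0,\infty)$ and algebraic over $\mathbb Q(z)$. Every such curve in $\mathbb R^p$ is realized exactly, for all $r>0$, by a rational program in $p+1$ variables, with zero objective and possibly repeated rows. In general $p$ variables do not suffice. With more variables the curve is realized by distinct difference constraints, and also by a program with real algebraic data and unique primal and dual solutions. We obtain a similar characterization for the dual trajectory. No bound on the number of constraints is claimed.

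*AMS Subject Classification*: 90C05, 90C25, 90C31, 14P20

*Keywords*: Linear programming; Exponential penalty; Entropic regularization; Nash functions; Universality

## 1. Introduction

Penalty and barrier methods replace a linear program by a family of smooth problems, and their behavior depends on the shape of the curve of minimizers. For the logarithmic barrier, much has been learned from examples. Repeated constraints can pull the central path close to every vertex of a Klee–Minty cube [6], and its total curvature can be exponential in the number of constraints [1]. For the exponential penalty we ask for a description of all the curves that can occur.

Consider the program

$$\text{(LP)}\qquad \min_x\{c'x: Ax\le b\}$$

and, for $r>0$, the penalized problem

$$(\mathrm P_r)\qquad \min_x\ c'x+r\sum_i\exp[(A_ix-b_i)/r].$$

Its solution $x(r)$ is the primal trajectory. The multipliers $\lambda_i(r)=\exp[(A_ix(r)-b_i)/r]$ form the dual trajectory, also known as the entropic regularization path. Cominetti and San Martín [4] established the expansions

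$$x(r)=x^*+rd^*+\eta(r)\quad(r\downarrow0),\qquad x(r)=x^\infty+rd^\infty+o(1)\quad(r\uparrow\infty),$$

where $\eta(r)$ is exponentially small. They also showed that $\lambda(r)$ tends exponentially fast to a dual solution $\lambda^*$.

For rational data there is one further general fact, which is elementary. Each coordinate has the form

$$x_j(r)=r\ln\phi_j(e^{-1/r}),\tag{1}$$

where $\phi_j(z)$ is positive and analytic on $(0,\infty)$ and algebraic over $\mathbb Q(z)$. Our main result is the converse:

> *Any $p$ functions of the form* (1) *are, for all $r>0$, the first $p$ coordinates of the trajectory of a rational linear program in $p+1$ variables.*

Thus a statement about a fixed set of coordinates that holds for all rational programs, and does not refer to the data, can say nothing beyond (1). The additional variable cannot be dispensed with, even if real data are allowed. The dual trajectory is equally free: $p$ of its components can be any functions $\phi_j(e^{-1/r})$ with $\phi_j$ as above and bounded near $z=0$.

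The programs in $p+1$ variables have $c=0$ and repeated rows. Both features can be avoided at the cost of more variables. We realize every curve (1) by a program with real algebraic data whose primal and dual solutions are unique, which is the nondegeneracy hypothesis (H) of [4, Section 6]. Separately, we realize it by a rational system of distinct constraints $x_u-x_v\le b_{uv}$, again with $c=0$. So neither nondegeneracy nor total unimodularity excludes any of these curves.

Earlier refinements of [4] go from the data to the trajectory. Weed [15] made the dual convergence rate explicit and gave examples matching his bounds. Liu, Bunea and Niles-Weed [10] obtained first order expansions for other penalties. The closest work is that of Sturmfels, Telen, Vialard and von Renesse [14], who describe the entropic path for integer data as an algebraic curve and bound its degree. The necessity of (1) is essentially their observation. Polynomial equations for the entries of Sinkhorn limits are studied in [11]. We know of no earlier converse. Ours belongs with Kempe's theorem on linkages [9] and with universality results for games [2, 5]. For single algebraic numbers, a change of generator that produces positive coefficients appears, in connection with Shannon capacities, in [13, Section 12].

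There are two obstacles to an exact construction. First, $(\mathrm P_r)$ has only one critical point, whereas an algebraic function may have several positive branches, and the unwanted ones may cross the given branch or have poles. We overcome this by finding one auxiliary function whose other branches all stay near a negative number, and in terms of which every $\phi_j$ can be written without subtraction. Second, constraints added to evaluate a formula disturb the variables that enter it. We arrange for this disturbance to be a polynomial in the auxiliary function, and then cancel it exactly.

Section 2 proves (1) and reduces the converse to a question on Laurent polynomials. The auxiliary function is constructed in Section 3, and the primal and dual characterizations follow in Section 4. Sections 5 and 6 treat nondegenerate programs and difference constraints. Section 7 returns to the expansions of [4]. We use basic facts on algebraic curves and Dedekind domains, for which see [3, 12].

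## 2. Admissible curves

As in [4], every program has an $m\times n$ matrix $A$ of rank $n$ and a nonempty bounded optimal set. Given the rank condition, this means that (LP) is feasible and that $c+A'\bar\lambda=0$ for some $\bar\lambda>0$. The trajectory is characterized by

$$c+\sum_i\lambda_i(r)A_i'=0,\qquad \lambda_i(r)=\exp[(A_ix(r)-b_i)/r].\tag{2}$$

A program is *rational* if $A$, $b$ and $c$ are. We write $Z^a=Z_1^{a_1}\cdots Z_n^{a_n}$.

**Definition 1.** Let $\mathcal N$ be the set of real analytic functions $\phi:(0,\infty)\to(0,\infty)$ that are algebraic over $\mathbb Q(z)$. A curve $\xi:(0,\infty)\to\mathbb R^p$ is *admissible* if $\xi_j(r)=r\ln\phi_j(e^{-1/r})$ with $\phi_j\in\mathcal N$. A program *realizes* $\xi$ if $x_j(r)=\xi_j(r)$ for all $j\le p$ and all $r>0$.

The set $\mathcal N$ is closed under products and rational powers.

**Proposition 2.1.** *The primal trajectory of a rational program is admissible. Each multiplier has the form $\lambda_i(r)=\ell_i(e^{-1/r})$, with $\ell_i\in\mathcal N$ bounded near $0$.*

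**Proof.** For any real $s$ put

$$\Phi_s(y)=c'y+\sum_i e^{A_iy-sb_i}=\sum_i\big(e^{A_iy-sb_i}-\bar\lambda_iA_iy\big).$$

This function is coercive and has a positive definite Hessian. Its minimizer $y(s)$ is therefore analytic in $s\in\mathbb R$, and $x(r)=ry(1/r)$.

Set $\phi_j(z)=\exp y_j(-\ln z)$. The graph of $\phi$ is the set of positive solutions $(z,Y)$ of $c+\sum_i z^{b_i}Y^{A_i}A_i'=0$, which is semialgebraic over $\mathbb Q$. By the Tarski–Seidenberg theorem, so is the graph of each $\phi_j$. Having empty interior, this graph lies in the zero set of a nonzero rational polynomial. Finally, $\ell_i=z^{b_i}\phi^{A_i}$ is bounded near $0$ because $\lambda(r)$ converges [4, Proposition 4.1]. □

We now normalize a given admissible curve. By Puiseux's theorem there is an integer $q\ge1$ such that each $\phi_j(w^q)$ is meromorphic at $w=0$ and at $w=\infty$. We use the parameters

$$w=z^{1/q}=e^{-1/(qr)},\qquad t=\frac{w}{1+w}$$

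interchangeably. There are integers $\nu_j,\kappa_j$ with

$$\phi_j=w^{\nu_j}\zeta_j,\qquad \zeta_j=(1-t)^{\kappa_j}\psi_j(t),\tag{3}$$

where $\psi_j$ is algebraic over $\mathbb Q(t)$ and is analytic and positive on the *closed* interval $[0,1]$. Then $\xi_j(r)=-\nu_j/q+r\ln\zeta_j$. A rational translation of $x$ changes only $b$ and preserves the multipliers. It is therefore enough to realize $r\ln\zeta$.

**Lemma 2.2.** (a) *Let $\Pi=\sum_{i=1}^m w^{k_i}Z^{A_i}$, where the $k_i\ge0$ are integers and $A$ is an integer matrix of rank $n$. Suppose that $Z(w)>0$ is a critical point of $\Pi(w,\cdot)$ for every $w>0$. Then the program with matrix $A$, $b_i=k_i/q$ and $c=0$ satisfies the standing assumptions, and*

$$x(r)=r\ln Z(w),\qquad\lambda_i(r)=w^{k_i}Z(w)^{A_i}.$$

(b) *Let $\Pi=\sum_{a\in E}\pi_a(w)Z^a$, where the finite set $E\subset\mathbb Z^n$ spans $\mathbb R^n$ and each $\pi_a\in\mathbb Q(w)$ is finite and positive on $[0,\infty)$. After multiplication by a positive function of $w$, $\Pi$ has the form in* (a), *and every $a\in E$ occurs in a term with $k_i=0$.*

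**Proof.** (a) The origin is feasible. The equations $Z_j\,\partial\Pi/\partial Z_j=0$ are precisely (2), and they also provide a positive dual feasible point.

(b) After clearing denominators, the $\pi_a$ are polynomials positive on $[0,\infty)$. By Pólya's theorem [8, Theorem 56], the product of such a polynomial with a sufficiently high power of $1+w$ has nonnegative coefficients. A further integer factor makes these coefficients integers, and the constant terms are positive. Repeat each monomial according to its coefficient. □

Terms with $A_i=0$ give vacuous constraints, which do no harm.

## 3. A positive generator

From now on, a function of $t$ is called *positive* if it is analytic and strictly positive on all of $[0,1]$. Let $K$ be a finite extension of $\mathbb Q(t)$, of degree $d$, contained in the field of real meromorphic functions on $[0,1]$. The basic example is $K=\mathbb Q(t,\psi_1,\dots,\psi_p)$.

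We look for a generator of $K$ whose equation is close to

$$F_0(X)=(X-1)(X+d)^{d-1}.$$

The constant term of $F_0$ is negative, while for $1\le k\le d$ the coefficient of $X^k$ is

$$\binom{d-1}{k-1}d^{\,d-1-k}\Big(d-\frac{d-k}{k}\Big)>0 .$$

To separate the given branch from the others we pass to the normalization, as in the Artin–Mazur description of Nash functions [3, Section 8.4].

**Proposition 3.1.** *There is a positive $g\in K$ with $K=\mathbb Q(t,g)$ whose minimal polynomial is*

$$F(t,X)=\sum_{k=1}^d a_k(t)X^k-a_0(t),\qquad a_d=1,\tag{4}$$

*with all $a_k\in\mathbb Q[t]$ positive. The coefficients of $F$ can be taken as close as desired to those of $F_0$, uniformly on $[0,1]$. Moreover, every positive $\psi\in K$ is a quotient of two positive elements of $\mathbb Q[t,g]$.*

**Proof.** Let $R$ be the integral closure of $\mathbb Q[t]$ in $K$. It is a Dedekind domain, free of rank $d$ over $\mathbb Q[t]$. Its elements are meromorphic and bounded on $[0,1]$, hence analytic. As $R$ is finitely generated, they all extend holomorphically to one connected neighborhood $\Omega\subset\mathbb C$ of $[0,1]$.

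The set $C$ of ring homomorphisms $R\to\mathbb C$ is a smooth complex affine curve, possibly disconnected. The map $t:C\to\mathbb C$ is proper with finite fibers. The characteristic polynomial over $\mathbb Q[t]$ of an element $h\in R$, specialized at $\tau$, is

$$\prod_{t(P)=\tau}(X-h(P))^{e_P},\tag{5}$$

where $e_P$ is the local degree of $t$ at $P$.

Evaluation at $\tau\in\Omega$ defines a point $\gamma(\tau)\in C$. The map $\gamma$ is holomorphic and $t\circ\gamma$ is the identity. Hence $e_{\gamma(\tau)}=1$ and $\gamma(\Omega)$ is open. It follows that $\Gamma=\gamma([0,1])$ is both open and closed in the compact set $\Sigma=t^{-1}([0,1])$. The function $\chi$ equal to $1$ on $\Gamma$ and to $-d$ on $\Sigma\setminus\Gamma$ is thus continuous.

We claim that $\chi$ is a uniform limit on $\Sigma$ of elements of $R$. Fix $\varepsilon>0$. For $\tau\in[0,1]$, interpolation gives $h_\tau\in R\otimes\mathbb C$ equal to $\chi$ on the fiber over $\tau$. Complex conjugation preserves this fiber and fixes $\gamma(\tau)$. Averaging $h_\tau$ with its conjugate, we may therefore take $h_\tau\in R\otimes\mathbb R$. By compactness, $|h_\tau-\chi|<\varepsilon$ on the fibers over a neighborhood of $\tau$ in $[0,1]$. A finite partition of unity then gives a function $\sum_i\omega_i(t)h_{\tau_i}$ within $\varepsilon$ of $\chi$. Approximating the $\omega_i$ by rational polynomials and the $h_{\tau_i}$ by elements of $R$ proves the claim.

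Take $g\in R$ close to $\chi$, and let $F$ be its characteristic polynomial. By (5), $F$ is uniformly close to $F_0$, which gives the signs in (4). The function $g$ is positive, and $g(\tau)$ is a simple root of $F(\tau,\cdot)$. Since $F$ is a power of the minimal polynomial of $g$, the two coincide and $K=\mathbb Q(t,g)$.

Now let $\psi\in K$ be positive, and consider the ideal $J=\{h\in R:h\psi\in R\}$. For $\tau\in[0,1]$ let $\mathfrak p$ be the prime ideal of elements of $R$ vanishing at $\tau$. The localization $R_{\mathfrak p}$ is a valuation ring of $K$. If $\psi\notin R_{\mathfrak p}$, then $1/\psi\in\mathfrak pR_{\mathfrak p}$ would vanish at $\tau$, which is impossible. So some element of $J$ is nonzero at $\tau$. The sum $h$ of the squares of a finite set of generators of $J$ is therefore a positive element of $J$.

Euler's formula for the dual basis gives $\partial_XF(t,g)\,R\subset\mathbb Q[t,g]$ [12, Chapter III, §6], and $\partial_XF(t,g)$ is positive by (4). Hence $\beta=h\,\partial_XF(t,g)$ and $\alpha=\beta\psi$ are positive elements of $\mathbb Q[t,g]$. □

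Let $\mathcal O$ be the ring of functions in $\mathbb Q(t)$ with no pole on $[0,1]$, and put $B=\mathcal O[g]$. This is a free $\mathcal O$-module with basis $1,g,\dots,g^{d-1}$. The sign pattern of (4) allows us to remove all subtractions from a positive element of $B$. The argument is a version with a parameter of the Perron–Frobenius reasoning familiar for companion matrices (compare [7]).

**Lemma 3.2.** *The element $g$ is invertible in $B$. If $h\in B$ is positive, then for every sufficiently large integer $s$*

$$h=\sum_{k=s}^{s+d-1}\sigma_kg^k\qquad\text{with all }\sigma_k\in\mathcal O\text{ positive.}$$

**Proof.** The functions $\theta_k=a_kg^k/a_0$, $1\le k\le d$, are positive and have sum $1$. Dividing this identity by $g$ shows that $g^{-1}\in B$. So $g^s,\dots,g^{s+d-1}$ is a basis for every $s$, and we may write uniquely

$$h=\sum_{k=0}^{d-1}y_k^{(s)},\qquad y_k^{(s)}\in\mathcal Og^{s+k}.$$

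Multiplying $y_0^{(s)}$ by $\sum\theta_k=1$ gives

$$y_k^{(s+1)}=\theta_{k+1}y_0^{(s)}+y_{k+1}^{(s)},\qquad y_d^{(s)}:=0 .$$

Thus $y^{(s)}=T^sy^{(0)}$ for a column stochastic matrix $T$ depending continuously on $t$. In the associated Markov chain, a state $k\ge1$ moves to $k-1$, and the state $0$ moves to every state with positive probability. Hence all entries of $T^d$ are at least some $\delta>0$, uniformly in $t$. Consequently the columns of $T^s$ converge, uniformly in $t$, to one probability vector $v$ with $v_k\ge\delta$. Then $y_k^{(s)}\to v_kh\ge\delta\min h$ uniformly, so all $y_k^{(s)}$ are positive for large $s$. □

## 4. Realization of primal and dual trajectories

Let $\zeta_1,\dots,\zeta_p$ be as in (3), with all $\psi_j\in K$, and put $\rho_j=(1-t)^{\kappa_j}$. By Proposition 3.1 and Lemma 3.2,

$$\zeta_j=\rho_j\,\frac{\alpha_j(g)}{\beta_j(g)},$$

where $\alpha_j(X)$ and $\beta_j(X)$ are nonzero polynomials whose nonzero coefficients are positive elements of $\mathcal O$.

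The expression $\beta_j^2Y_j/\rho_j+\rho_j\alpha_j^2/Y_j$ is minimized at $Y_j=\rho_j\alpha_j/\beta_j$, and its minimum value $2\alpha_j\beta_j$ is a polynomial in $X$. We must cancel the effect of

$$G(X)=2\sum_j\alpha_j(X)\beta_j(X)$$

on the variable $X$. Choose a positive integer $N$ such that $Ng^{-2}-\partial_XG(g)\in B$ is positive. Write this element as $\sum_k\sigma_kg^k$ by Lemma 3.2, and set

$$W(X)=\frac NX+\sum_k\frac{\sigma_k}{k+1}X^{k+1}.$$

Then $\partial_X(G+W)(g)=0$. Define

$$\Pi=W(X)+\sum_{j=1}^p\Big(\frac{\beta_j(X)^2\,Y_j}{\rho_j}+\frac{\rho_j\,\alpha_j(X)^2}{Y_j}\Big).\tag{6}$$

**Proposition 4.1.** *Let $Z=(Y_1,\dots,Y_p,X)$. After multiplication by a positive function of $w$, $\Pi$ satisfies the hypotheses of Lemma* 2.2(a) *with $Z(w)=(\zeta_1,\dots,\zeta_p,g)$. With $\Pi$ so normalized, the same is true of*

$$\Pi_L=(1+w+\Pi)^L,\qquad L\ge1.$$

*Any given monomial $w^kZ^a$, with $k\ge0$ an integer and $a\in\mathbb Z^{p+1}$, occurs in $\Pi_L$ for all large $L$.*

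**Proof.** We have

$$\Pi=G(X)+W(X)+\sum_j\frac{(\beta_j(X)Y_j-\rho_j\alpha_j(X))^2}{\rho_jY_j},$$

so $Z(w)$ is a critical point. The monomials of (6) include $X^{-1}$, a positive power of $X$, and each of $Y_j$ and $Y_j^{-1}$ multiplied by some power of $X$. Their exponents therefore generate $\mathbb Z^{p+1}$ as a monoid. Lemma 2.2(b) applies, and afterwards each of these monomials occurs with $w^0$. The assertions on $\Pi_L$ follow from the chain rule and from expanding the power. □

Together with Proposition 2.1, this gives the two characterizations.

**Theorem 4.2.** (a) *A curve in $\mathbb R^p$ is realized by a rational program if and only if it is admissible.*

(b) *Given $p$ functions of $r>0$, there is a rational program having them as components of its dual trajectory if and only if they have the form $\phi_j(e^{-1/r})$ with $\phi_j\in\mathcal N$ bounded near $0$.*

*In both cases the program can be chosen with $p+1$ variables, $c=0$ and an integer matrix, whose rows may be repeated.*

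**Proof.** Necessity is Proposition 2.1. For sufficiency in (a), apply Lemma 2.2(a) to $\Pi$ and translate. In (b), boundedness means that $\nu_j\ge0$ in (3). For large $L$ the monomials $w^{\nu_j}Y_j$ occur in $\Pi_L$. In the program associated with $\Pi_L$, their multipliers are $w^{\nu_j}\zeta_j=\phi_j$. □

**Remark.** One more variable gives a nonzero objective. If $A,b$ come from $\Pi$, then (2) shows that $\min\{x_0:A_ix-x_0\le b_i\}$ has the same trajectory $x(r)$. Its optimal solution is unique, because the rows $A_i$ with $b_i=0$ positively span $\mathbb R^{p+1}$.

**Remark.** By (b), every positive real algebraic number is a component of $\lambda^*$ for a rational program in two variables. As another example, take $\phi_1+\mathrm i\phi_2=2+2\mathrm i+\big((1+\mathrm iz)/(1-\mathrm iz)\big)^{4k}$. This gives a rational program in three variables in which two multipliers travel exactly $k$ times around a circle.

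The dimension in Theorem 4.2(a) is optimal.

**Proposition 4.3.** *Let $\phi(z)=2+z+\sqrt{1+z}$. For every $p\ge1$, the admissible curve $(r\ln\phi(e^{-1/r}),0,\dots,0)\in\mathbb R^p$ is not the trajectory of any program in $p$ variables, even with real data.*

**Proof.** Otherwise the first component of (2) would read

$$c_1+\sum_iA_{i1}\exp(b_i\ln z+A_{i1}\ln\phi)=0,\qquad 0<z<1.\tag{7}$$

Write $z=u^2-1$ and $\phi=u^2+u+1$, and fix $u_0\in(1,\sqrt2)$. Continue (7) analytically along a path from $u_0$ to $-u_0$ that avoids the four zeros of these two quadratics. Both quadratics are positive at $-u_0$, so the continued logarithms are real up to multiples of $2\pi\mathrm i$. By inserting loops around $u=1$ and around a zero of $u^2+u+1$, we can make both multiples zero.

With $z_0=u_0^2-1$, the function

$$y\mapsto c_1+\sum_iA_{i1}z_0^{b_i}e^{A_{i1}y}$$

then vanishes at both points $y=\ln(u_0^2\pm u_0+1)$. But it is strictly increasing, because the first column of $A$ is nonzero. □

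For this $\phi$, a realization in two variables is given by the 21 constraints associated with

$$Y+\frac{(2+z+X)^2}{Y}+\frac{2(1+z)}{X},$$

whose critical point is $X=\sqrt{1+z}$, $Y=\phi(z)$.

## 5. Nondegenerate programs

We next impose the hypothesis of [4, Section 6]:

(H) the primal and dual optimal solutions are both unique.

The idea is that a linear relation satisfied by $\lambda(r)$ for all $r$ can be added to the dual constraints without changing the trajectory. We shall produce enough such relations to reduce the dual optimal face to a point.

Let $\mathbf k\subset\mathbb R$ be the field generated by the Puiseux coefficients of $\phi_1,\dots,\phi_p$ at $z=0$. Equivalently, it is generated by the Taylor coefficients of the $\psi_j$ at $t=0$. It is a number field. Indeed, all derivatives of the $\psi_j$ lie in $\mathbb Q(t,\psi_1,\dots,\psi_p)$, and their values at $0$ lie in the residue field of one place of this field.

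Apply Proposition 3.1 to $K=\mathbf k(t,\psi_1,\dots,\psi_p)$. Then $g_0=g(0)$ belongs to $\mathbf k$, and

$$V(X)=\frac{F(0,X)}{X-g_0}=\sum_{k=1}^da_k(0)\frac{X^k-g_0^k}{X-g_0}$$

has positive coefficients in $\mathbf k$. Append the functions $\zeta_{p+1}=1-t$ and $\zeta_{p+2}=V(g)$ to the list. Let $\Pi$ and $Z(w)$ be given by Proposition 4.1 for the enlarged list and the same $g$, so that now $n=p+3$.

**Lemma 5.1.** *Let $\Lambda=\mathbf k[w,Z_1(w)^{\pm1},\dots,Z_n(w)^{\pm1}]$. Every $h\in\Lambda$ satisfies $h(0)\in\mathbf k$ and $h-h(0)\in w\Lambda$.*

**Proof.** The elements with this property form the subring $\Lambda_0=\mathbf k+w\Lambda$. It contains $t=w\zeta_{p+1}$. Next,

$$(g-g_0)V(g)=F(0,g)-F(t,g)\in t\,\mathbb Q[t,g]\subset w\Lambda,$$

and $V(g)$ is a unit of $\Lambda$. Hence $g\in\Lambda_0$, and so $\mathbb Q[t,g]\subset\Lambda_0$.

By Proposition 3.1, each $h=Z_j(w)^{\pm1}$ satisfies $\beta h=\alpha$ for some $\alpha,\beta\in\mathbb Q[t,g]$ with $\beta(0)\ne0$. Modulo $w\Lambda$ this reads $\beta(0)h\equiv\alpha(0)$. So $\Lambda_0$ contains all the generators of $\Lambda$. □

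**Theorem 5.2.** *Every admissible curve is realized by a program satisfying* (H), *with data in the number field $\mathbf k$. In particular, the data can be taken rational when the Puiseux coefficients of the $\phi_j$ at $0$ are rational.*

**Proof.** Let $I_0$ index the terms of $\Pi$ that do not contain $w$, and put $\lambda_i^0=Z(0)^{A_i}>0$ for $i\in I_0$. By Lemma 5.1, each difference $Z(w)^{A_i}-\lambda_i^0$ is a $\mathbf k$-linear combination of finitely many functions $w^kZ(w)^a$ with $k\ge1$. For large $L$, all the corresponding monomials occur in $w\Pi_L$.

Apply Lemma 2.2(a) to $\Pi+w\Pi_L$. The resulting program has $b_i=0$ for $i\in I_0$ and $b_l>0$ for $l\notin I_0$. Its multipliers satisfy

$$\lambda_i(r)+\sum_{l\notin I_0}M_{li}\lambda_l(r)=\lambda_i^0\qquad(i\in I_0,\ r>0)\tag{8}$$

with constants $M_{li}\in\mathbf k$.

The rows indexed by $I_0$ span $\mathbb R^n$. Choose $I_1\subset I_0$ indexing a basis, and let $I_2=I_0\setminus I_1$. Introduce variables $u_i$ for $i\in I_2$, and minimize $-\sum_{i\in I_2}\lambda_i^0u_i$ subject to

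$$A_ix\le0\ \ (i\in I_1),\qquad A_ix+u_i\le0\ \ (i\in I_2),\qquad A_lx+\sum_{i\in I_2}M_{li}u_i\le b_l\ \ (l\notin I_0).$$

At the point $(x(r),0)$ the multipliers are unchanged. By (8), this point satisfies (2) for the new program.

The new rows indexed by $I_0$ form a square, block triangular, nonsingular matrix. The origin is feasible, and its active set is exactly $I_0$. Letting $r\downarrow0$ shows that $\lambda^0$, extended by zero, is dual feasible with support exactly $I_0$. Complementary slackness now shows that these two points are optimal and that both are unique. So the standing assumptions and (H) hold, and the trajectory is $(x(r),0)$. A rational translation completes the proof. □

**Remark.** Irrational data cannot always be avoided here. For a rational program satisfying (H), $\lambda^*$ is rational, and $A_id^*=\ln\lambda_i^*$ on the optimal basis [4, Section 5]. Thus some positive integer power of each $\exp(d_j^*)$ is rational. This excludes the constant function $\phi=1+\sqrt2$.

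## 6. Difference constraints

The matrices constructed so far may have large entries. We now show that incidence matrices of directed graphs suffice.

Choose $F$ in Proposition 3.1 so close to $F_0$ that

$$\{g^{2^i}:1\le i\le d\}\quad\text{and}\quad\{g^{3^i}:1\le i\le d\}\quad\text{are both }\mathcal O\text{-bases of }B.\tag{9}$$

To see that this is possible, suppose that a real combination of the $X^{2^i}$, or of the $X^{3^i}$, is divisible by $F_0$. Being even or odd, it is also divisible by $(X-1)(X-d)^{d-1}$. It has at most $d$ terms, so it vanishes by Descartes' rule of signs. Each family thus has a nonzero determinant modulo $F_0$ with respect to $1,\dots,X^{d-1}$. For $F$ close to $F_0$, the corresponding determinants have no zero on $[0,1]$ and are units of $\mathcal O$.

**Definition 2.** A *network* is a finite connected directed multigraph without loops, with the following data. Each node $v$ has a *level* $f_v(w)>0$. Each arc $e=(u,v)$ has a weight $\sigma_e\in\mathbb Q(w)$, finite and positive on $[0,\infty)$, and carries the flow $\sigma_ef_u/f_v$. The network is *balanced* if flow is conserved at every node.

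For $k\in\mathbb Z$ and $h\in B$, a *$(k,h)$-link* is a network with two distinct terminals $u,v$ such that $f_u=g^kf_v$, the net outflow of $u$ is $h$, and flow is conserved away from the terminals.

Multiplying all levels by one function leaves the flows unchanged. We use this freely when gluing networks.

**Lemma 6.1.** *A $(k,h)$-link exists for every $k\in\mathbb Z$ and $h\in B$.*

**Proof.** A single arc is a $(k,\sigma g^k)$-link for any positive $\sigma\in\mathcal O$. Links can be combined in three ways:

- in parallel, $(k,h)$ and $(k,\tilde h)$ give $(k,h+\tilde h)$;
- in series, $(k,h)$ and $(\tilde k,h)$ give $(k+\tilde k,h)$;
- by exchanging terminals, $(k,h)$ gives $(-k,-h)$.

Let $S$ be the set of $k$ for which $(k,h)$-links exist for all $h\in B$. It is closed under addition and negation.

We first find one element of $S$. By Lemma 3.2, $g^{-1}=\sum_{k=s}^{s+d-1}\sigma_kg^k$ with $s\ge1$ and positive $\sigma_k$. Any $h=\sum_{k=s}^{s+d-1}h_kg^k$, with $h_k\in\mathcal O$, can be rewritten as

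$$h=\sum_k(h_k+M\sigma_k)g^k-Mg^{-1},$$

and all $h_k+M\sigma_k$ are positive for a large integer $M$. Put $N=(s+d)!$. A series of $N/k$ arcs gives an $(N,(h_k+M\sigma_k)g^k)$-link. A series of $N$ arcs of type $(-1,Mg^{-1})$, with its terminals exchanged, gives an $(N,-Mg^{-1})$-link. Placing these in parallel shows that $N\in S$.

Next let $k\ge1$ and let $\sigma\in\mathcal O$ be positive. Since $kN\in S$, there is a $(kN,-\sigma g^k)$-link. In series with $N-1$ links of type $(-k,-\sigma g^k)$, it gives a $(k,-\sigma g^k)$-link. Every element of $\mathcal O$ is a difference of positive ones. Hence $(jk,\sigma g^k)$-links exist for all $\sigma\in\mathcal O$ and all $j\ge1$.

By (9), both $2^d$ and $3^d$ belong to $S$. Therefore $S=\mathbb Z$. □

**Theorem 6.2.** *Every admissible curve is realized by a rational program with $c=0$ whose constraints have the form $x_u-x_v\le b_{uv}$, where $x_0$ stands for the constant $0$. No two constraints involve the same pair of indices.*

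**Proof.** Let $\alpha\in B$ be positive. We construct a balanced network containing nodes $o,\bar o$ with levels $1,\alpha$. Write $\alpha=\sum_k\sigma_kg^k$ as in Lemma 3.2. Add nodes $u_k$ of level $g^k$ and nodes $v_l$ of level $\alpha g^{-l}$, and join each $u_k$ to each $v_l$ by an arc of weight $\sigma_k\sigma_l$. This arc carries the flow

$$\frac{(\sigma_kg^k)(\sigma_lg^l)}{\alpha}.$$

The total leaving $u_k$ is $\sigma_kg^k$, and the total entering $v_l$ is $\sigma_lg^l$. By Lemma 6.1 we can insert links carrying $\sigma_kg^k$ from $o$ to $u_k$, and $\sigma_lg^l$ from $v_l$ to $\bar o$. An arc $(\bar o,o)$ of weight $1$ returns the flow $\alpha$ and balances the network.

Two nodes of levels $1$ and $\rho_j$ are balanced by two opposite arcs of weights $\rho_j$ and $1/\rho_j$. Now $\zeta_j$ is $\rho_j$ times a quotient of positive elements of $B$. By rescaling the networks above and gluing them at single nodes, we obtain a balanced network with distinct nodes $0,1,\dots,p$ of levels $1,\zeta_1,\dots,\zeta_p$.

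Conservation of flow says that the levels are a critical point of

$$\sum_{e=(u,v)}\sigma_e\,Z_u/Z_v,\qquad Z_0=1 .$$

The exponents span the whole space because the graph is connected. Lemma 2.2 and a translation therefore realize any admissible curve by difference constraints, possibly with parallel arcs.

To remove parallel arcs, first realize the admissible curve $\xi/2$ in this way. Replace each constraint $x_u-x_v\le b$ by the pair $x_u-y\le b$, $y-x_v\le b$, with a new variable $y$. To an old point $x$ associate the new point with coordinates $2x_u$ and $y=x_u+x_v$. Both new constraints then have the slack of the old one. This preserves feasibility and (2), and the graph stays connected. So the new program realizes $\xi$. □

**Remark.** We do not know whether the same conclusion holds for transportation problems with fixed marginals. In the networks above, the total flow through a node varies with $r$.

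## 7. The expansions at zero and at infinity

Suppose that $x_1(r)=r\ln\phi(e^{-1/r})$ with $\phi\in\mathcal N$. Comparison with the expansions of [4] gives

$$\phi(z)\sim e^{d_1^*}z^{-x_1^*}\quad(z\downarrow0),\qquad e^{d_1^\infty}=\phi(1),\qquad x_1^\infty=-\frac{\partial_z\phi(1)}{\phi(1)} .$$

Hence $x_1^*$ is rational, while $e^{d_1^*}$, $e^{d_1^\infty}$ and $x_1^\infty$ are algebraic. By Puiseux's theorem, $\eta_1(r)/r$ is for small $r$ a convergent series in exponentials $e^{-\mu/r}$, with rational $\mu>0$ and algebraic coefficients. Already in two variables, there is no other restriction on finitely many of these quantities. Nor do they constrain the shape of the trajectory between its two ends.

**Corollary 7.1.** *Let $x_1^*$ and $0<\mu_1<\dots<\mu_N$ be rational. Let $d_1^*$ and $d_1^\infty$ be logarithms of positive algebraic numbers, and let $x_1^\infty,h_1,\dots,h_N$ be real algebraic numbers. Let $\chi$ be continuous on a compact interval $J\subset(0,\infty)$, and let $\varepsilon>0$. There is a rational program in two variables for which*

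$$x_1(r)=x_1^*+rd_1^*+r\sum_{k=1}^Nh_ke^{-\mu_k/r}+o(re^{-\mu_N/r})\qquad(r\downarrow0),$$

$$x_1(r)=x_1^\infty+rd_1^\infty+o(1)\qquad(r\uparrow\infty),$$

*and $|x_1(r)-\chi(r)|<\varepsilon$ on $J$.*

**Proof.** Choose $q$ so that all $q\mu_k$ are integers. We seek $\phi=z^{-x_1^*}P(w)$, where $P$ is a polynomial with real algebraic coefficients, positive on $[0,\infty)$.

The first expansion holds if $P$ agrees at $0$ with $\exp(d_1^*+\sum_kh_kw^{q\mu_k})$ through order $q\mu_N$. The second holds if $P(1)=e^{d_1^\infty}$ and $\partial_wP(1)=-qx_1^\infty e^{d_1^\infty}$. All these interpolation data are algebraic. Let $P_0$ be their Hermite interpolant, and put $\omega=w^{q\mu_N+1}(1-w)^2$.

Choose a continuous $f>0$ on $[0,1]$ that equals $P_0$ near both endpoints and equals $\exp[(\chi(r)-x_1^*)/r]$ at the points $w$ corresponding to $r\in J$. Approximate the continuous function $(f-P_0)/\omega$ uniformly by a rational polynomial $P_1$, and set

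$$P=P_0+\omega\,(P_1+\delta w^L),\qquad\delta>0\text{ rational}.$$

If the approximation is good and $\delta$ is small, then for every $L$ the polynomial $P$ meets the interpolation conditions and gives the required accuracy on $J$. Moreover $P_0+\omega P_1$ is positive on some interval $[0,w_1]$ with $w_1>1$. For large $L$, the term $\delta\omega w^L$ makes $P$ positive on $[w_1,\infty)$ as well. Thus $\phi\in\mathcal N$, and Theorem 4.2(a) applies with $p=1$. □
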